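# How Much Can the Adaptive LASSO Overfit? A Sharp Bound for Generalized Linear Models with Small Leverages and Stable Weights

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** We determine how large a penalty an information criterion needs in order to tune the adaptive LASSO in a generalized linear model with $n$ observations and $p$ covariates. Put $L=\log(np)$. We show that, along the whole solution path up to a cap on model size, false covariates reduce the deviance by at most $O(L/\log L)$ each. The responses may be discrete, and no eigenvalue condition is imposed on the noise covariates. We assume bounded canonical parameters, known dispersion, small leverages (unless the responses are normal), and relatively small weights on the true covariates. The other weights must be stable, which for weights computed from the same data calls for an offset in the denominator. A logistic example shows that the order $L/\log L$ is exact. Under these conditions and a signal strength condition, the ordinary BIC is selection consistent for every polynomial $p$, and up to $p=n^{c\log\log n}$. It can fail at $p=n^{100\log\log n}$.

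**KEY WORDS:** Adaptive LASSO; BIC; Generalized linear models; Overfitting; Relative entropy; Variable selection.

## 1. Introduction

The adaptive LASSO (ALASSO) of Zou (2006) and Lu and Zhang (2006) has the oracle property when its tuning parameter lies in a suitable range. In practice the data must find that range. Lu and Zhang used the ordinary BIC, which charges $\log n$ for each nonzero coefficient and evaluates the likelihood at the shrunken estimate. This was the most accurate rule in their normal and logistic simulations. They also interpreted the ALASSO as an asymptotic form of best subset selection.

That interpretation suggests trouble when $p$ is large. The best of $p$ noise covariates can reduce the deviance by about $2\log p$, so BIC over all subsets can fail once $p$ is much larger than $\sqrt n$. BIC tuning is consistent for fixed $p$ (Wang and Leng, 2007), but the criteria proposed for large $p$ use heavier penalties. Examples are the extended BIC (Chen and Chen, 2008, 2012), the modified BIC (Wang, Li and Leng, 2009), and the criteria of Kim, Kwon and Choi (2012) and Wang, Kim and Li (2013).

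The closest work for generalized linear models (GLMs) is that of Fan and Tang (2013), who recommend the penalty $(\log\log n)\log p$. Their theorem, under eigenvalue conditions, is stated for penalties growing faster than $\log p$, or faster than $(\log p)^{1/2}$ for bounded responses. It bounds the likelihood of the penalized estimate by that of the refitted model, and so takes no account of shrinkage.

Shrinkage is known to offset the effect of searching. For normal responses and a fixed tuning parameter, the degrees of freedom of the LASSO equal the expected rank of its selected columns (Zou, Hastie and Tibshirani, 2007; Tibshirani and Taylor, 2012). Lockhart et al. (2014) base a test on the same effect, and Bellec and Zhang (2021) study its fluctuations. These arguments use the smooth normal density and nonrandom weights.

In this paper we find the exact worst-case order of overfitting for GLMs, uniformly in the tuning parameter, under the conditions of Section 2. For $p\ge n$ the order is $\log p/\log\log p$ per false covariate. Thus convex penalization always overfits less than the $\log p$ rate of subset search, whatever the correlation among the noise covariates. The saving suffices to make the ordinary BIC consistent in every polynomial dimension. For binary data no larger saving is possible on general designs.

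Section 2 gives the procedure and the conditions. Section 3 states the results, Section 4 gives examples satisfying the conditions, and Section 5 discusses limitations. The proofs are in the Appendices.

## 2. Penalized Likelihood and Information Criteria

Let $y_1,\ldots,y_n$ be independent responses from a fixed nondegenerate exponential family with known dispersion, taken to be one. Up to a constant, the log-likelihood is
$$l_n(\beta)=\sum_{i=1}^n\{y_ix_i'\beta-b(x_i'\beta)\}.$$
The design matrix $X$ is nonrandom and has columns of unit length. On this scale an effect of fixed size has a coefficient of order $\sqrt n$.

The true parameter $\beta_0$ has support $S$ of size $d$. The covariates outside $S$ are called noise covariates. Write $l_n^o$ for the supremum of $l_n$ over vectors supported on $S$, and $\hat\beta^o$ for the maximizer, the oracle estimator.

Given weights $w_j\ge0$, which may depend on the data, let $\hat\beta(\lambda)$ be any minimizer of
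$$-l_n(\beta)+\lambda\sum_{j=1}^pw_j|\beta_j|,\qquad \lambda>0. \tag{1}$$
It has $r(\lambda)$ nonzero coefficients, of which $k(\lambda)$ are false, that is, outside $S$. We tune $\lambda$ by
$$\mathrm{IC}(\lambda)=-2l_n\{\hat\beta(\lambda)\}+a_nr(\lambda). \tag{2}$$
The BIC of Lu and Zhang is the case $a_n=\log n$.

Fix $\alpha\in(0,1/2]$, as small as desired, and set
$$L=\log(np),\qquad \delta=L^{-\alpha}.$$
Let $K\in\{1,\ldots,n\}$ be a cap on model size. Let $\mathcal V$ be the set of vectors with at most $2K$ nonzero entries outside $S$. Denote by $\xi$ the vector of responses standardized to mean zero and variance one. The quantities $p,d,K,X,\beta_0$ may all depend on $n$. We use the following conditions.

**(A)** The values $x_i'\beta_0$ lie in a fixed compact subset of the interior of the natural parameter space.

**(B)** Let $h$ be the largest diagonal entry of the hat matrix of any model consisting of $S$ and at most $2K$ noise covariates. Then $h(KL^3+d^3)\le\delta^2$.

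**(C)** For $j\notin S$ there are nonrandom $c_j>0$ and $u_j\in\mathbb R^n$, with $\|u_j\|\le\delta$ and $\|u_j\|_\infty\le\delta/L^2$, such that with probability tending to one
$$\max_{j\notin S}\left|\frac{w_j(1+|\langle u_j,\xi\rangle|)}{c_j}-1\right|\le\delta .$$

**(D)** Put $w_{\min}=\min_{j\notin S}w_j$. For some nonrandom $\omega$ with $\sqrt d\,\omega\le\delta$, with probability tending to one,
$$\sum_{j\in S}w_j|v_j|\le\omega\,w_{\min}\|Xv\|\quad\text{for all }v\in\mathcal V.$$

**(E)** The infimum of $\|X(\beta-\beta_0)\|^2/(dL)$, over those $\beta\in\mathcal V$ that omit a true covariate, tends to infinity.

For normal responses, (A), (B) and the bound on $\|u_j\|_\infty$ are not needed. If $d=0$, conditions (D) and (E) are void and we put $\omega=0$. Condition (D) says that true covariates are penalized much less than noise covariates. Together with (E), it limits how well other columns can imitate a true one.

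## 3. Theoretical Properties of the Tuned Estimator

**Theorem 1 (Overfitting Bound):** There is an absolute constant $C_*$ with the following property. Under (A)–(D), with probability tending to one, every $\lambda>0$ and every minimizer of (1) with $k(\lambda)\le K$ satisfy
$$2\left[l_n\{\hat\beta(\lambda)\}-l_n^o\right]\le \frac{C_*}{\alpha}\,k(\lambda)\,\frac{L}{\log L}. \tag{3}$$

**Theorem 2 (Oracle Property after Tuning):** Assume (A)–(E), $d\le K$, and
$$\frac{4C_*}{\alpha}\frac{L}{\log L}\le a_n=O(L).$$
With probability tending to one, there is a $\lambda_0$ that selects $S$, and every $\hat\lambda$ with $r(\hat\lambda)\le K$ and $\mathrm{IC}(\hat\lambda)\le\mathrm{IC}(\lambda_0)$ satisfies:

(i) (Selection) $\hat\beta(\hat\lambda)$ has support $S$;

(ii) (Estimation) $\|X\{\hat\beta(\hat\lambda)-\hat\beta^o\}\|\le C\omega\sqrt{d+L}$ for a constant $C$.

In particular, this applies to every minimizer of (2) subject to $r(\lambda)\le K$. If the bound in (ii) tends to zero, the tuned estimator is asymptotically equivalent to the oracle estimator.

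**Theorem 3 (Sharpness):** Let $p\ge n$, $L\le n^{1/6}$ and $K\le L$. There are logistic models with $\beta_0=0$ and equal weights that satisfy (A)–(E) and have the following property. With probability tending to one, for some $\lambda$ the minimizer of (1) is unique, has exactly one nonzero coefficient, and satisfies
$$2\left[l_n\{\hat\beta(\lambda)\}-l_n^o\right]\ge\frac{L}{44\log L}.$$
Hence, if $a_n\le L/(50\log L)$, criterion (2) selects the true model with probability tending to zero.

Taking $a_n=\log n$ in Theorems 2 and 3 gives the range of validity of the ordinary BIC.

**Corollary (Ordinary BIC):** Under (A)–(E) and $d\le K$, BIC tuning over $r(\lambda)\le K$ is selection consistent whenever
$$\log p\le\frac{\alpha}{8C_*}\log n\,\log\log n.$$
If $\log p\ge100\log n\,\log\log n$ and $L\le n^{1/6}$, it is inconsistent for some logistic models satisfying the same conditions.

The proof of Theorem 1 compares two counts of information. A fit with $k$ false covariates can be described with $O(kL)$ bits. Suppose it gains $D$ in log-likelihood. By convexity, redrawing a fraction $t$ of the responses moves the fit by a squared distance of order $tD$. Only a fraction $t$ of this movement falls on the redrawn observations, yet they account for a gain of order $tD$. The fit must therefore carry information of order $(tD)^2/(t^2D)=D$ about them. This holds for disjoint blocks of relative sizes $1/4,1/8,\ldots$, and the number of usable blocks is of order $\log L$. Hence $D\log L=O(kL)$.

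Two ingredients are borrowed. Bousquet and Elisseeff (2002) derived stability from convexity. Russo and Zou (2016) and Xu and Raginsky (2017) bounded selection bias by mutual information, and Asadi, Abbe and Verdú (2018) gave a multiscale version. One application of such a bound gives only $D=O(kL)$. The improvement comes from showing that every block size requires its own share of the information.

## 4. Weights and Designs Satisfying the Conditions

### 4.1 Choice of Weights

Let $\tilde\beta$ be an initial estimator. Condition (C) holds in each of the following cases.

1. For nonrandom $s_j>0$ and $j\notin S$, suppose that $\tilde\beta_j/s_j=\langle e_j,\xi\rangle+r_j$, where $e_j$ is nonrandom, $\|e_j\|\le1$ and $\|e_j\|_\infty\le L^{-2}$. This is the usual form of expansion for a maximum likelihood or debiased estimator. Take
$$w_j=1/(|\tilde\beta_j|+\tau s_j), \tag{4}$$
where $\tau\ge L^\alpha$ and $\max_j|r_j|\le\delta\tau$ with probability tending to one. Then $c_j=1/(\tau s_j)$ and $u_j=e_j/\tau$. A smaller offset was used by Zou and Zhang (2009) to avoid division by zero.

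2. Suppose that $\max_{j\notin S}|\tilde\beta_j|\le\nu$ with probability tending to one, and take $w_j=1/\max(|\tilde\beta_j|,\nu)$. Then $c_j=1/\nu$ and $u_j=0$.

3. Suppose that $\tilde\beta$ has nonzero entries and comes from an independent sample, and take $w_j=1/|\tilde\beta_j|$. Conditionally on that sample, $c_j=w_j$ and $u_j=0$.

### 4.2 Two Examples

*Example 1: Normal data with least squares weights.* Let $X$ be any design of full rank $p\le n$, and take $K=p$, so that there is no cap. Use (4) with the least squares estimator, its standard errors $s_j$, and $\tau=L^\alpha$. Then (C) holds exactly. We have $|v_j|\le s_j\|Xv\|$ and, with probability tending to one, $1/w_{\min}\le C\sqrt L\max_js_j$. Hence (D) and (E) hold if
$$\sqrt d\,L^{1/2+\alpha}\Big(\max_js_j\Big)\sum_{j\in S}\frac{s_j}{|\beta_{0j}|}\to0 .$$
Under this one condition, BIC minimized over the entire path is consistent. With finitely many effects of fixed size, the variance inflation factors $s_j^2$ may grow as fast as $\sqrt n/\log n$ when $\alpha<1/2$.

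*Example 2: Binary or count data.* Suppose that the true covariates alone have leverages $O(d/n)$. Draw the noise covariates independently of them, with independent rows, from a centered normal law with an arbitrary covariance matrix. The leverage added by any $2K$ of them is dominated by a beta variable whose law does not involve that matrix. A union bound gives $h=O_p\{(d+KL)/n\}$. Thus (B) holds with probability tending to one if $(d+KL)(KL^3+d^3)L=o(n)$.

## 5. Discussion

Under our conditions, the ALASSO differs from best subset selection in a useful way. The same BIC that can fail for subset search beyond $p=\sqrt n$ remains consistent for the ALASSO in every polynomial dimension. It matters that (2) is evaluated at the shrunken estimate, since refitting can restore a gain of $2\log p$.

The results have three main limitations. First, they do not cover the unmodified weights $1/|\tilde\beta_j|$ computed from the same responses. The offset in (4) must exceed the standard error by a power of $L$, although any positive power will do. Second, our value of $C_*$ is very large, so the theorems concern orders of growth and do not rank criteria at moderate sample sizes. Third, the example in Theorem 3 has leverages at most $L^{-5}$, and designs with far smaller leverages may permit a larger $p$. Some leverage condition is necessary for discrete data, as the end of Appendix B shows.

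## Appendix A: *Proofs of Theorems 1 and 2*

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$.

Put $Z=\mathrm{diag}\{\ddot b(x_i'\beta_0)^{1/2}\}X$ and $\zeta=Z(\beta-\beta_0)$. By (A), $\|Zv\|$ and $\|Xv\|$ are comparable, and there is $s_0>0$ with
$$\log \mathrm E\,e^{s\xi_i}\le s^2\qquad(|s|\le s_0). \tag{A.1}$$
For small $\|\zeta\|_\infty$, the Hessian of $-l_n$ as a function of $\zeta$ is diagonal with entries $1+O(\|\zeta\|_\infty)$. Therefore
$$l_n(\beta)-l_n(\beta_0)=\langle\xi,\zeta\rangle-\tfrac12\|\zeta\|^2+O(\|\zeta\|_\infty\|\zeta\|^2). \tag{A.2}$$
By (B),
$$\|Zv\|_\infty^2\le \frac{C\delta^2\|Zv\|^2}{KL^3+d^3}\qquad(v\in\mathcal V). \tag{A.3}$$

For normal responses, (A.2) has no remainder. Write each $\xi_i$ as $m^{-1/2}$ times a sum of $m=\lceil(KL^3+d^3)L\rceil$ independent standard normal variables. Replace each row of $Z$, and each entry of $u_j$, by $m$ copies divided by $\sqrt m$. All inner products are preserved, and now (A.3) and $\|u_j\|_\infty\le\delta/L^2$ hold. We keep the original value of $L$. The number of coordinates is at most $e^{CL}$, which is all that we use about it.

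We also use an elementary bound. If $V_i\in[0,v]$ are independent and $\sum \mathrm EV_i\le\mu$, then $e^x\le1+2x$ on $[0,1]$ gives
$$\mathrm E\exp\Big(\sum V_i/v\Big)\le e^{2\mu/v},\qquad P\Big(\sum V_i\ge3\mu\Big)\le e^{-\mu/v}. \tag{A.4}$$

Let $P_S$ be the projection onto the span of the columns $Z_j$, $j\in S$. For a vector $\gamma$ indexed by the noise covariates, put
$$\eta(\gamma)=(I-P_S)\sum_{j\notin S}\gamma_jZ_j.$$
Let $\Pi_M$ be the projection onto $\mathcal L_M=\{\eta(\gamma):\operatorname{supp}\gamma\subset M\}$.

**Lemma 1.** Let $G$ be the event that, for all sets $M$ of at most $K$ noise covariates, all $\eta\in\mathcal L_M$ and all $j\notin S$,
$$\|P_S\xi\|^2\le64(d+L),\qquad \|\Pi_M\xi\|^2\le64|M|L,$$
$$\sum_i\xi_i^2\eta_i^2\le12\|\eta\|^2,\qquad \sum_i\xi_i^2u_{ij}^2\le3\delta^2 .$$
Then $P(G)\to1$.

*Proof.* The unit sphere in dimension $k$ has a $1/2$-net of at most $5^k$ points. The maximum over the sphere of a linear function or a seminorm is at most twice its maximum over the net.

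For a unit vector $e\in Z\mathcal V$ and $0\le x\le4\sqrt{d+KL}$, (A.1) and (A.3) give $P(\langle e,\xi\rangle>x)\le e^{-x^2/4}$. So the first two bounds fail with probability at most
$$5^de^{-4(d+L)}+\sum_{k\ge1}(5p)^ke^{-4kL}\to0.$$

By (A.1), $\max_i|\xi_i|\le CL$ with probability tending to one. Truncate at this level and apply (A.4). For a net point take $\mu=1$ and $v=C\delta^2/(KL)$. For $u_j$ take $\mu=\delta^2$ and $v=C\delta^2/L^2$. Union bounds over the net points and over $j$ finish the proof. ∎

**Lemma 2.** On $G$ and the event in (D), the following hold with $\lambda_0=C_1\sqrt{d+L}/w_{\min}$, for a suitable constant $C_1$.

(a) Let $\beta$ have $k\le K$ false covariates, and let $64^2\{d+(k+1)L\}\le R_0^2=O(KL+dL)$. If $\|\zeta\|\ge R_0$, then $l_n(\beta)-l_n(\beta_0)\le-R_0\|\zeta\|/8$.

(b) If $\lambda\ge\lambda_0$, a minimizer of (1) with $k(\lambda)\le K$ and $\|\zeta\|^2=O(d+KL)$ has $k(\lambda)=0$.

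(c) Suppose that $\beta$ minimizes (1) at $\lambda_0$ among vectors supported on $S$, and that $\|\zeta\|^2=O(d+KL)$. Then $\beta$ is a global minimizer. Every global minimizer is supported on $S$ and has the same linear predictor.

(d) For $\lambda\le\lambda_0$ and $v\in\mathcal V$, we have $\lambda\sum_{j\in S}w_j|v_j|\le\Lambda\|Zv\|$, where $\Lambda=C\omega\sqrt{d+L}=O(\delta\sqrt L)$.

*Proof.* When $\|\zeta\|=R_0$, Lemma 1, (A.2) and (A.3) bound the difference in (a) by $R_0^2/8-R_0^2/4$. Concavity along rays from $\beta_0$ gives (a). Part (d) follows from (D).

For (b) and (c), write $\nabla l_n(\beta)=Z'(\xi-W\zeta)$, where $W$ is diagonal with entries in $[1/2,2]$. In both cases $|\nabla_jl_n(\beta)|\le\lambda w_j$ for $j\in S$.

Take $\gamma\ne0$ supported on at most $K$ noise covariates. Extend it to $v\in\mathcal V$ so that $Zv$ is $W$-orthogonal to every $Z_j$, $j\in S$. Then $\|Zv\|\le C\|\gamma\|_1$, and
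$$\langle\xi,Zv\rangle=\langle\xi,\eta(\gamma)\rangle+\langle P_S\xi,Zv\rangle\le C\sqrt{d+L}\,\|\gamma\|_1.$$
Using (D) for the coordinates in $S$, we get, for $\lambda\ge\lambda_0$ and $C_1$ large,
$$\sum_{j\notin S}\gamma_j\nabla_jl_n(\beta)+\langle W\zeta,Zv\rangle\le C\big(\sqrt{d+L}+\delta\lambda w_{\min}\big)\|\gamma\|_1<\lambda w_{\min}\|\gamma\|_1 .$$

In (b), suppose the noise part of $\beta$ is nonzero and take it as $\gamma$. The first term on the left equals $\lambda\sum w_j|\gamma_j|$, and the second equals $\langle WZv,Zv\rangle\ge0$. This is a contradiction.

In (c) the second term is zero. Taking signed coordinate vectors for $\gamma$ gives $|\nabla_jl_n(\beta)|<\lambda_0w_j$ for $j\notin S$, so $\beta$ is a global minimizer. By strict convexity of $b$, all minimizers share their linear predictor, and hence their score. They therefore vanish outside $S$. ∎

We now come to the main step. Put $\rho=\delta^{1/2}$ and
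$$Q(\gamma,\xi)=\langle\xi,\eta(\gamma)\rangle-\tfrac12\|\eta(\gamma)\|^2,\qquad R(\gamma,\xi)=\sum_{j\notin S}\frac{c_j|\gamma_j|}{1+|\langle u_j,\xi\rangle|},\qquad F_\lambda=Q-\lambda R .$$
Let $\mathcal B(k,D)$ be the set of $\xi\in G$ for which there are $\lambda>0$ and $\gamma$, with at most $k$ nonzero entries, satisfying two requirements. First,
$$D\le\langle\xi,\eta(\gamma)\rangle\le8D,\qquad\|\eta(\gamma)\|^2\le10D,\qquad\lambda R(\gamma,\xi)\le4D. \tag{A.5}$$
Second, every $\gamma_1$ with at most $k$ nonzero entries and $\|\eta(\gamma_1)\|^2\le10D$ obeys
$$\tfrac14\|\eta(\gamma)-\eta(\gamma_1)\|^2\le F_\lambda(\gamma,\xi)-F_\lambda(\gamma_1,\xi)+\delta\lambda R(\gamma_1,\xi)+\rho D. \tag{A.6}$$
These requirements are semialgebraic, so we may choose $(\lambda,\gamma)$ as a Borel function of $\xi$.

**Lemma 3.** Let $1\le k\le K$, $H=kL$ and $10^6H/(\alpha\log L)\le D\le32H$. Then $P\{\mathcal B(k,D)\}\le L^{-3}$ for all large $n$, uniformly in $k$ and $D$.

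*Proof.* Suppose that the probability exceeds $L^{-3}$.

*Step 1: Conditioning and rounding.* By (A.5), $F_\lambda(\gamma,\xi)\in[-8D,8D]$. Divide this range into intervals of length $\rho D$. There is a set $\mathcal E\subset\mathcal B(k,D)$, with $P(\mathcal E)\ge L^{-4}$, on which $F_\lambda(\gamma,\xi)$ varies by at most $\rho D$. Here $\lambda$ and $\gamma$ still vary with $\xi$. From now on $\xi$ has the law $P(\cdot\mid\mathcal E)$. Its relative entropy with respect to the product law $P$ is at most $\kappa=4\log L$.

For each $M$ with $1\le|M|\le k$, take a $\rho\sqrt D$-net of the ball of radius $\sqrt{10D}$ in $\mathcal L_M$. The union $\mathcal C$ of these nets satisfies
$$\log|\mathcal C|\le k\log(8p/\rho)\le2H.$$
Write $\eta=\eta(\gamma)$, and let $\eta^*$ be a nearest point in the net for $M=\operatorname{supp}\gamma$. By Lemma 1 and $H\le D\log L$,
$$\langle\xi,\eta^*\rangle\ge D-8\rho\sqrt{HD}\ge D/2. \tag{A.7}$$

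Let $U=(U_i)$ be independent uniform variables on $[0,1]$, independent of $\xi$. Consider the values $t=1/2,1/4,\ldots$ with $t\ge\delta^{1/4}$. There are at least $(\alpha/3)\log L$ of them, and each satisfies $t^2D\ge L^{3/4}/\log L$. For such a $t$, put
$$B=\{i:U_i\le t\},\qquad A=\{i:t/2<U_i\le t\}.$$
Let $\bar\xi$ be a conditionally independent copy of $\xi$ given $(U,\xi_{B^c})$. Then $\bar\xi\in\mathcal E$, the two vectors agree outside $B$, and they are exchangeable given $U$. Bars denote quantities computed from $\bar\xi$.

*Step 2: Stability.* We show that $\Delta=\eta^*-\bar\eta^*$ satisfies
$$\mathrm E\|\Delta\|^2\le400\,tD. \tag{A.8}$$

Put $T_j=\langle u_j,\xi\rangle$. Let $\pi_j$ be the share of the $j$th term in $R(\gamma,\xi)$, so that $\sum\pi_j=1$. Given $\xi$, the set $B$ contains each index independently with probability $t$. By Lemma 1, $\langle\xi_B,\eta_B\rangle$ has conditional mean at most $8tD$ and variance at most $120tD$. Likewise $\langle u_{jB},\xi_B\rangle$ has conditional mean $tT_j$ and variance at most $3t\delta^2$. By the inequalities of Chebyshev and Markov, each of
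$$\langle\xi_B,\eta_B\rangle\le9tD,\qquad\sum_j\pi_j|\langle u_{jB},\xi_B\rangle-tT_j|\le t \tag{A.9}$$
fails with probability at most $t$.

Next consider the bounds
$$|\langle\bar\xi_B,\eta_B\rangle|\le tD,\qquad\sum_j\pi_j|\langle u_{jB},\bar\xi_B\rangle|\le t. \tag{A.10}$$
Fix $(\xi,U)$, and suppose first that $\bar\xi_B$ is drawn from the product law. By (A.1), the first bound fails with probability at most $2e^{-t^2D/40}$. By Jensen's inequality and (A.1), $\mathrm E\exp(\delta^{-1}\sum_j\pi_j|\langle u_{jB},\bar\xi_B\rangle|)\le2e$. So the second fails with probability at most $2e^{1-t/\delta}$. The sum of these probabilities is below $L^{-6}$.

The actual law of $\bar\xi_B$ has density at most $1/P(\mathcal E\mid\xi_{B^c})$ with respect to the product law. The mean of this quantity under $P(\cdot\mid\mathcal E)$ is at most $1/P(\mathcal E)\le L^4$. Hence (A.10) fails with probability at most $L^{-2}\le t$.

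Assume (A.9) and (A.10). Then $\langle\bar\xi,\eta\rangle\ge\langle\xi,\eta\rangle-10tD$. Also $\bar T_j=(1-t)T_j+e_j$ with $\sum\pi_j|e_j|\le2t$. Since
$$\frac{1+|T_j|}{1+|\bar T_j|}\le\frac{1+|e_j|}{1-t},$$
we have $R(\gamma,\bar\xi)\le(1+6t)R(\gamma,\xi)$. It follows that
$$F_\lambda(\gamma,\bar\xi)\ge F_\lambda(\gamma,\xi)-34tD,\qquad\lambda R(\gamma,\bar\xi)\le16D. \tag{A.11}$$

By exchangeability, (A.11) and its counterpart with the two samples interchanged both hold with probability at least $1-6t$. On that event we may assume, by symmetry, that $\bar\lambda\le\lambda$. Apply (A.6) at $\bar\xi$ with competitor $\gamma$. Since $F_{\bar\lambda}(\gamma,\bar\xi)\ge F_\lambda(\gamma,\bar\xi)$,
$$\tfrac14\|\eta-\bar\eta\|^2\le F_{\bar\lambda}(\bar\gamma,\bar\xi)-F_\lambda(\gamma,\xi)+34tD+16\delta D+\rho D\le37tD .$$
The last inequality uses the choice of $\mathcal E$. Off that event, $\|\eta-\bar\eta\|^2\le40D$. Thus $\mathrm E\|\eta-\bar\eta\|^2\le388tD$. Rounding changes the distance by at most $2\rho\sqrt D$, which proves (A.8).

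*Step 3: Little of the change falls on $A$.* By (A.3), the squared entries of any $z\in\mathcal C-\mathcal C$ are at most $v=C\delta^2D/(KL^3)$. For fixed $z$, (A.4) gives
$$\mathrm E\exp\{(\|z_A\|^2-t\|z\|^2)/v\}\le1.$$
Summing over $z$ and applying Jensen's inequality,
$$\mathrm E\max_{z\in\mathcal C-\mathcal C}\big(\|z_A\|^2-t\|z\|^2\big)\le2v\log|\mathcal C|\le C\delta^2D\le t^2D.$$
Together with (A.8), this gives
$$\mathrm E\|\Delta_A\|^2\le401\,t^2D. \tag{A.12}$$

*Step 4: Information about one block.* We use the chain rule for relative entropy and the variational inequality
$$\mathrm E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathrm E_\mu e^f$$
(Boucheron, Lugosi and Massart, 2013, Chapter 4). Let $P_A$ be the product law of the coordinates in $A$.

Since $U$ is independent of $\xi$, (A.7) gives $\mathrm E\langle\xi_A,\eta_A^*\rangle\ge tD/4$.

Given $(U,\xi_{B^c})$, the vectors $\xi_A$ and $\bar\eta^*$ are independent. The conditional law of $\xi_A$ has mean relative entropy at most $\kappa$ with respect to $P_A$. The variational inequality and (A.1) give $s\,\mathrm E\langle\xi_A,\bar\eta_A^*\rangle\le\kappa+10s^2D$ for $0<s\le1$. Taking $s^2=\kappa/(10D)$ bounds this expectation by $2\sqrt{10\kappa D}\le tD/8$. Hence
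$$\mathrm E\langle\xi_A,\Delta_A\rangle\ge tD/8. \tag{A.13}$$

Define
$$I_t=\mathrm E\,\mathrm{KL}\big\{\mathrm{law}(\xi_A\mid U,\xi_{B^c},\eta^*)\,\big\|\,P_A\big\}.$$
Conditioning further on $\bar\xi$ leaves this law unchanged and determines $\Delta$. Take $s=1/(6416\,t)$, so that $s\|\Delta\|_\infty\le C\delta/t\le s_0$. The variational inequality, (A.1), (A.12) and (A.13) yield
$$I_t\ge s\,\mathrm E\langle\xi_A,\Delta_A\rangle-s^2\,\mathrm E\|\Delta_A\|^2\ge D/102656 .$$

*Step 5: Summing over blocks.* The blocks $A$ for different $t$ are disjoint. Each $B^c$ consists of $\{i:U_i>1/2\}$ and the blocks with larger $t$. The chain rule therefore gives
$$\sum_tI_t\le\mathrm E\,\mathrm{KL}\{\mathrm{law}(\xi\mid\eta^*)\,\|\,P\}\le\log|\mathcal C|+\kappa\le3H.$$
The middle inequality holds because the law of $\xi$ given $\eta^*=z$ is $P$ conditioned on $\mathcal E\cap\{\eta^*=z\}$.

On the other hand, Step 4 gives $\sum_tI_t\ge(\alpha\log L)D/307968>3H$. This is a contradiction. ∎

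### Proof of Theorem 1

Take $C_*=10^7$. Work on $G$ and the events in (C) and (D), and suppose that (3) fails for some $\hat\beta=\hat\beta(\lambda)$. Then $l_n(\hat\beta)>l_n^o\ge l_n(\beta_0)$, so $k(\lambda)\ge1$.

Let $k$ be the least power of two that is at least $k(\lambda)$, or $K$ if that is smaller. Put $H=kL$ and $\hat\zeta=Z(\hat\beta-\beta_0)$. Lemma 2(a) gives $\|\hat\zeta\|^2\le C(d+H)$, and Lemma 2(b) then gives $\lambda<\lambda_0$. By (A.3), the remainder in (A.2) is $O(\delta H)$ whenever $\beta\in\mathcal V$ and $\|\zeta\|^2\le C(d+H)$.

Let $\gamma$ be the noise part of $\hat\beta$, so that $\hat\zeta=P_S\hat\zeta+\eta(\gamma)$. Comparing $\hat\beta$ with a vector supported on $S$ that has $\zeta=P_S\hat\zeta$, we obtain
$$Q(\gamma,\xi)\ge l_n(\hat\beta)-l_n^o-C\delta H\ge\frac{C_*H}{5\alpha\log L}.$$
Lemma 1 gives $Q(\gamma,\xi)\le32H$ and, since $Q(\gamma,\xi)>0$, also $\|\eta(\gamma)\|^2\le256H$. Choose $D=2^iH$, with $i$ an integer, such that $D\le Q(\gamma,\xi)<2D$. Then $D$ lies in the range of Lemma 3, and $\delta H=o(\rho D)$.

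Let $\gamma_2$ satisfy $\|\eta(\gamma_2)\|^2\le CH$, and suppose that $\gamma$ and $\gamma_2$ together involve at most $2K$ covariates. Compare $\hat\beta$ with a vector that has noise part $\gamma_2$ and $\zeta=P_S\hat\zeta+\eta(\gamma_2)$. By Lemma 2(d), their penalties on $S$ differ by $O(\delta H)$. Optimality of $\hat\beta$ gives
$$Q(\gamma_2,\xi)-\lambda\sum_{j\notin S}w_j|\gamma_{2j}|\le Q(\gamma,\xi)-\lambda\sum_{j\notin S}w_j|\gamma_j|+C\delta H. \tag{A.14}$$

We apply (A.14) three times.

- With $\gamma_2=0$ and (C), it gives $\lambda R(\gamma,\xi)\le4D$.
- With $\gamma_2=\gamma/2$, it gives $\|\eta(\gamma)\|^2\le4Q(\gamma,\xi)+C\delta H\le10D$. Thus (A.5) holds.
- With $\gamma_2=(\gamma+\gamma_1)/2$, the value $Q(\gamma_2,\xi)$ exceeds the average of $Q(\gamma,\xi)$ and $Q(\gamma_1,\xi)$ by $\|\eta(\gamma)-\eta(\gamma_1)\|^2/8$. Convexity of the penalty and (C) then give (A.6).

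Hence $\xi\in\mathcal B(k,D)$. There are $O(\log n)$ possible values of $k$, and $O(\log\log L)$ values of $D$ for each. By Lemma 3, the union of these sets has probability at most $L^2L^{-3}\to0$. ∎

### Proof of Theorem 2

Work on $G$, the event in (D), and the event in Theorem 1. By (E), the columns indexed by $S$ are linearly independent.

Put $R_0=64\sqrt{d+L}$. By Lemma 2(a) and (d), both $\hat\beta^o$ and the minimizer of (1) at $\lambda_0$ among vectors supported on $S$ exist and satisfy $\|\zeta\|<R_0$. By Lemma 2(c), the latter is $\hat\beta(\lambda_0)$. By (E), its support is exactly $S$.

For vectors supported on $S$ with $\|\zeta\|\le R_0$, strong concavity gives
$$l_n^o-l_n(\beta)\ge\tfrac14\|Z(\beta-\hat\beta^o)\|^2. \tag{A.15}$$
At $\beta=\hat\beta(\lambda_0)$, the left side is at most $\Lambda\|Z(\beta-\hat\beta^o)\|$ by Lemma 2(d). Therefore
$$l_n^o-l_n\{\hat\beta(\lambda_0)\}\le4\Lambda^2=O(\delta^2L)=o(a_n).$$

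Now let $\hat\beta(\lambda)$ have $k\le K$ false covariates and omit $q$ true ones, with $k+q\ge1$. Then
$$\mathrm{IC}(\lambda)-\mathrm{IC}(\lambda_0)\ge2\big[l_n^o-l_n\{\hat\beta(\lambda)\}\big]+a_n(k-q)-o(a_n).$$

If $k\ge2q$, Theorem 1 bounds the right side below by $a_nk/4-o(a_n)>0$.

If $k<2q$, then $q\ge1$ and $k+1\le2d$. By (E), Lemma 2(a) applies with radius $M\sqrt{dL}$ for any fixed $M\ge128$. The right side is then at least $M^2dL/4-a_nd-o(a_n)$. This is positive for large $M$, because $a_n=O(L)$. Part (i) follows.

Finally, (i) and $\mathrm{IC}(\hat\lambda)\le\mathrm{IC}(\lambda_0)$ give $l_n\{\hat\beta(\hat\lambda)\}\ge l_n^o-4\Lambda^2$. By Lemma 2(a), this vector has $\|\zeta\|<R_0$. Then (A.15) yields $\|Z\{\hat\beta(\hat\lambda)-\hat\beta^o\}\|\le4\Lambda$, which is (ii). ∎

## Appendix B: *Proof of Theorem 3*

Put $m=\lceil L^5\rceil$ and $N=\lfloor\log p/\log(m+1)\rfloor$. Since $p\ge n$ and $L^6\le n$, for large $n$ we have $N\ge L/(11\log L)$ and $Nm\le n$. Form $N$ disjoint groups of $m$ observations. To each unit vector $a\in\mathbb R^N$, associate the column that equals $a_g/\sqrt m$ on group $g$ and zero outside the groups.

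Let $s_g$ be the sum of $y_i-1/2$ over group $g$. The vector $s=(s_g)$ takes at most $(m+1)^N\le p$ values. For each possible $s\ne0$, define $\theta=\theta(s)$ as the unique solution of
$$s_g-\frac m2\tanh(\theta_g/2)=\frac m4\theta_g,\qquad g=1,\ldots,N. \tag{B.1}$$
Include one column for each distinct line spanned by some $\theta(s)$. Add columns on further distinct lines until there are $p$.

This design is nonrandom. Its columns are constant within groups and vanish elsewhere, so $h\le1/m$ and (B) holds. With $\beta_0=0$ and $w_j=1$, the other conditions are immediate.

For the observed $s\ne0$, consider the coefficient vector that uses only the column on the line through $\theta$ and has linear predictor $\theta_g$ in group $g$. By (B.1), the score of the column associated with $a$ is $(\sqrt m/4)\langle a,\theta\rangle$. Put $\lambda=\sqrt m\|\theta\|/4$. The score of the selected column has modulus $\lambda$ and the sign of its coefficient. Every other score has smaller modulus. Since all minimizers share their linear predictor, this vector is the unique minimizer of (1).

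Equation (B.1) shows that $\theta_g$ has the sign of $s_g$ and that $2|s_g|/m\le|\theta_g|\le4|s_g|/m$. Using $\log\cosh x\le x^2/2$,
$$2\big[l_n\{\hat\beta(\lambda)\}-l_n(0)\big]=2\sum_g\{s_g\theta_g-m\log\cosh(\theta_g/2)\}\ge\sum_gs_g\theta_g\ge\frac2m\sum_gs_g^2 .$$
The variables $4s_g^2/m$ are independent, with mean one and variance at most two. So, with probability tending to one, the last expression is at least $N/4\ge L/(44\log L)$. If $a_n\le L/(50\log L)$, this fit has a smaller value of (2) than the true, empty model. ∎

The same construction with $m=1$ and $N=\lfloor\log_2p\rfloor$ gives a deviance reduction of at least $N/2$ from a single false covariate. This is of order $L$, so Theorem 1 fails for binary responses if (B) is dropped.
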